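# Distributed Observer-based Formation Tracking with Resilience to Sign-Reversing Communication Link Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed observer is developed for noiseless directed networks whose unknown scalar link weights are bounded and measurable, and may jump, vanish and reverse sign. Each follower receives only one weighted sum of its neighbors' messages. If the absolute values of the weights satisfy a weak joint connectivity condition, then for almost every choice of local gains the observer recovers the state and dynamics of any linear leader, and the formation displacements, at a prescribed exponential rate. With zero initialization and almost every choice of gains, the estimates are exact as early as causality permits. The exceptional gains cannot be eliminated at fixed message size: a deterministic observer that tolerates every such fault needs messages of dimension linear in the in-degree, and this order suffices when nodes have distinct labels. For bounded references that are strictly compatible with the input constraints, a sample-and-hold predictive controller gives a regional tracking error of second order in the sampling period.

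## I. Introduction

In formation tracking, most followers have no direct link to the leader. Adaptive distributed observers [2] let each follower reconstruct the leader's state and dynamics from its neighbors. The formation task then splits into local tracking tasks, and model predictive control (MPC) can handle the input constraints.

Fading and attacks make the link weights uncertain. Chen et al. [3] designed an observer for this situation when the leader dynamics are known. Yang et al. [4] removed that knowledge, and Su et al. [5] studied event-triggered estimation under link faults. The closest work is that of Xu, Dai, Suleman and Shi [1], whose observer also estimates the formation displacements. Their Theorem 1 asserts asymptotic convergence under four requirements:

1. the faults preserve the sign of every weight;
2. the faults and their derivatives are bounded;
3. the leader reaches every follower at all times;
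4. a gain exceeds a threshold determined by the whole network.

The connectivity requirement has since been relaxed for nonnegative weights. Chen, Liu and Huang [6] allow jointly connected undirected networks when the leader's instability is below a network-dependent threshold. Xu et al. [7] treat unstable leaders by discarding links from nodes that the leader does not currently reach.

The sign requirement is a different kind of obstacle. With one follower and a reversed leader link, the observer of [1] already diverges. With several links, their contributions may cancel in the received sum. Work on negative weights gives robustness margins [8], uses known signs [9], or identifies a signed topology [10]. Over-the-air consensus handles unknown channels that are positive [12], [13], or random with known statistics [14]. To our knowledge, no existing leader observer tolerates unknown weights whose signs vary arbitrarily in time.

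This paper gives such an observer. It transmits one more scalar than the observer of [1] and, as there, links are noiseless. The contributions are as follows.

- **All four requirements are removed** (Theorem 1). The weights need only be bounded, measurable and jointly connected in absolute value. Convergence at a prescribed exponential rate holds for almost all gains, and for all gains when the weights are nonnegative. With zero initialization, recovery is exact at the earliest possible time (Theorem 2).
- **The cost of tolerating every fault is determined** (Theorem 3). For in-degree $D$, any deterministic observer needs messages of dimension at least $D$. With distinct node labels, $D+1$ copies of our message suffice.
- **The tracking bound is sharpened** (Theorem 4). Under a strict admissibility assumption, and in a neighborhood of the reference, the error is $O(\delta^2)$ for sampling period $\delta$. This order is optimal. Theorem 2 of [1] gives a bound of order $\sqrt\delta$.

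Several ingredients are borrowed. Dividing data by an auxiliary signal comes from ratio consensus [11]–[13]. That a header survives unknown linear mixing, and that generic coefficients avoid cancellation, are ideas from network coding [15]; see also [16]. The local filters are of Kreisselmeier type [17], and the controller follows Lyapunov-based and contractive MPC [19], [20]. The new step is a quantitative non-cancellation estimate for nonlinear networks with cycles and measurable signed weights (Lemmas 1 and 3).

Section II formulates the problem, and Section III gives the design. Section IV contains the analysis, Section V an example, and Section VI the conclusions.

*Notation.* $\|\cdot\|$ is the Euclidean or induced norm, and $\|x\|_P^2=x^\top Px$. Differential equations are understood in the sense of Carathéodory. "Almost every" refers to Lebesgue measure.

## II. Problem Formulation

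### A. Multi-agent System

The followers form the set $\mathcal V=\{1,\dots,M\}$, and the leader is node $0$. Let $q=rn$. Let $N\in\mathbb R^{q\times q}$ have blocks $I_n$ on its first block superdiagonal and zeros elsewhere, and let $B=[0\ \cdots\ 0\ I_n]^\top$. The agents obey

$$\dot x_i=Nx_i+B\big(f_i(x_i)+G_i(x_i)u_i\big),\qquad \dot\xi_0=S_0\xi_0. \tag{1}$$

The matrix $S_0\in\mathbb R^{q\times q}$ is unknown to the followers and may be unstable.

### B. Input Constraints and Communication Faults

Each input $u_i$ lies in a compact box $\Omega_i$. Let $a_{ij}(t)\in\mathbb R$ be the faulty weight of the link from $j\in\{0,\dots,M\}$ to $i\in\mathcal V$, with $a_{ii}=0$. Node $j$ sends a message $\mathsf m_{ij}$ to follower $i$, whose own message is $\mathsf m_{ii}$. As in [1], follower $i$ receives only

$$\sum_{j=0}^M a_{ij}(t)\,(\mathsf m_{ii}-\mathsf m_{ij}). \tag{2}$$

It knows neither the weights nor the individual terms. Define

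$$d_i(t)=\sum_{j=0}^M|a_{ij}(t)|,\qquad \Gamma_U(t)=\sum_{i\in U}\ \sum_{j\in\{0,\dots,M\}\setminus U}|a_{ij}(t)|.$$

**Assumption 1.** The weights are measurable and bounded.

**Assumption 2.** There is $\theta\in(0,1)$ such that, for every nonempty $U\subseteq\mathcal V$ and all large $t$,

$$\int_t^{t+t^\theta}\Gamma_U(s)\,ds\ \ge\ e^{-t^\theta}. \tag{3}$$

Neither $\theta$ nor a bound on the weights needs to be known.

**Remark 1.** Assumption 2 includes uniform joint connectivity from the leader. It also allows outages of growing length and weights that fade to zero.

The setting of [1, Theorem 1] is a special case. There the pinned Laplacian $L(t)$ has a nonnegative inverse, and finiteness of the constants in that theorem requires $L(t)^{-1}\mathbf 1\le\bar p\,\mathbf 1$ for some $\bar p$. Let $\mathbf 1_U$ be the indicator vector of $U$. From $L\mathbf 1_U\le\Gamma_U\mathbf 1$ we get $\mathbf 1_U\le\Gamma_U\bar p\,\mathbf 1$, so $\Gamma_U(t)\ge1/\bar p$ for all $t$.

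### C. Formation Tracking Control Objective

The desired displacements satisfy $\dot\Delta_i=N\Delta_i$, which is the polynomial model of [1]. Put $\Delta_0=0$. The relative displacement $\Delta_{ij}=\Delta_i-\Delta_j$ is stored at the sender $j$.

Follower $i$ must estimate $(S_0,\xi_0,\Delta_i)$ and make $\tilde x_i=x_i-x_i^*$ small, where $x_i^*=\xi_0+\Delta_i$. The next assumption is used only for the controller.

**Assumption 3.** The functions $f_i,G_i$ are $C^2$, and $G_i(x)$ is invertible for all $x$. The leader has the chain structure $S_0=N+BB^\top S_0$, and $\xi_0,\Delta_i$ are bounded. The feedforward input $G_i(x_i^*)^{-1}\big(B^\top\dot x_i^*-f_i(x_i^*)\big)$ stays in a compact subset of the interior of $\Omega_i$.

For the lower bounds, an *admissible observer* is any family of deterministic causal rules that generate measurable messages and estimates. A follower's rule acts on its received signal (2), and neither the rule nor its initial state depends on the leader. We require unique solutions for the network and for any subnetwork while it receives nothing from outside.

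## III. Distributed Control Design

### A. Adaptive Leader Observer

Fix a desired rate $\rho>0$, common to all followers. Follower $i$ chooses a gain $c_i\in(0,\rho/8]$ and a continuous scale $h_i(t)\ge1$ of at most polynomial growth, such that

$$h_i(t)\ge\max\{d_i(t),\|S_0\|\}\quad\text{for all large }t. \tag{4}$$

Under Assumption 1, the choice $h_i(t)=1+t$ satisfies (4) with no prior knowledge. If bounds on $d_i$ and $\|S_0\|$ are available, $h_i$ can be constant, and the observer is then time-invariant.

The observer state consists of a scalar *pilot* $w_i$, a matrix $Z_i\in\mathbb R^{q\times q}$ and vectors $z_i,p_i\in\mathbb R^q$. For the leader, set $(w_0,Z_0,z_0,p_0)=(1,S_0,\xi_0,0)$. The messages are

$$\mathsf m_{ij}=(w_j,\ Z_j,\ z_j,\ p_j+w_j\Delta_{ij}),$$

of dimension $m_0=q^2+2q+1$. Follower $i$ divides (2) by $h_i$ and calls the four components $(e_i,\epsilon_{Z_i},\epsilon_{z_i},\epsilon_{p_i})$. It runs

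$$
\begin{aligned}
\dot w_i&=-\gamma_iw_i+g_ie_i, &\qquad \dot Z_i&=-\gamma_iZ_i+g_i\epsilon_{Z_i},\\
\dot z_i&=(\hat S_i-\gamma_iI)z_i+g_i\epsilon_{z_i}, & \dot p_i&=(N-\gamma_iI)p_i+g_i\epsilon_{p_i},
\end{aligned}\tag{5}
$$

where

$$g_i=\frac{c_ie_i}{1+e_i^2},\qquad \gamma_i=2\rho+\min\{\|\hat S_i\|,h_i\},\qquad (\hat S_i,\hat\xi_i,\hat\Delta_i)=\frac{(Z_i,z_i,p_i)}{w_i}. \tag{6}$$

The estimates are set to zero when $w_i\le0$.

The design rests on one observation. Every correct message to follower $i$ is a multiple of $(1,S_0,\xi_0,\Delta_i)$, and so is every signed combination of such messages. Incorrect content is forgotten exponentially. The main task of the analysis is to show that cancellation does not destroy the pilot equally fast.

### B. MPC-based Formation Tracking Controller

Let $t_k=k\delta$, and fix a horizon $T\ge\delta$. Choose $K$, $P\succ0$ and $\lambda>0$ with

$$(N-BK)^\top P+P(N-BK)\preceq-2\lambda P.$$

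At time $t_k$, follower $i$ sets $S^p=N+BB^\top\hat S_i(t_k)$ and computes

$$
\begin{aligned}
x^{\rm r}(t)&=e^{S^p(t-t_k)}\hat\xi_i(t_k)+e^{N(t-t_k)}\hat\Delta_i(t_k),\\
\bar x(t)&=x^{\rm r}(t)+e^{(N-BK)(t-t_k)}\big(x_i(t_k)-x^{\rm r}(t_k)\big),\\
\bar u(t)&=G_i(\bar x)^{-1}\big(B^\top\dot x^{\rm r}-f_i(\bar x)-K(\bar x-x^{\rm r})\big).
\end{aligned}\tag{7}
$$

Since $\dot x^{\rm r}=Nx^{\rm r}+BB^\top\dot x^{\rm r}$, the pair $(\bar x,\bar u)$ solves the follower equation. Let $u^a$ be the projection of the midpoint value $\bar u(t_k+\delta/2)$ onto $\Omega_i$. Let $x^a$ be the state reached at $t_{k+1}$ when $u^a$ is held.

With weights $Q_i,R_i\succ0$, the MPC problem is

$$
\begin{aligned}
\min_{u^p}\ &\int_{t_k}^{t_k+T}\Big(\|x^p-x^{\rm r}\|_{Q_i}^2+\|u^p\|_{R_i}^2\Big)dt\\
\text{s.t. }\ &\|x^p(t_{k+1})-x^{\rm r}(t_{k+1})\|_P\le\|x^a-x^{\rm r}(t_{k+1})\|_P.
\end{aligned}\tag{8}
$$

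Here $u^p$ takes values in $\Omega_i$ and is constant on each sampling interval, and $x^p$ is the response of (1) from $x_i(t_k)$. The first value of $u^p$ is applied on $[t_k,t_{k+1})$.

## IV. Closed-loop Stability Analysis

The observer does not depend on the controller, so we analyze it first.

### A. Convergence of Estimation

Put $\alpha_{ij}=a_{ij}/h_i$ and $\gamma=2\rho+\|S_0\|$. For a family $v=(v_0,\dots,v_M)$, write

$$(\mathcal Hv)_i=\sum_{j=0}^M\alpha_{ij}(v_i-v_j).$$

Define the residuals $\tilde Z_i=Z_i-w_iS_0$, $\tilde z_i=z_i-w_i\xi_0$ and $\tilde p_i=p_i-w_i\Delta_i$. They vanish for $i=0$. Using $p_j+w_j\Delta_{ij}=\tilde p_j+w_j\Delta_i$, substitution in (5) gives

$$
\begin{aligned}
\dot{\tilde Z}_i&=-\gamma_i\tilde Z_i+g_i(\mathcal H\tilde Z)_i,\\
\dot{\tilde z}_i&=(\hat S_i-\gamma_iI)\tilde z_i+g_i(\mathcal H\tilde z)_i+w_i(\hat S_i-S_0)\xi_0,\\
\dot{\tilde p}_i&=(N-\gamma_iI)\tilde p_i+g_i(\mathcal H\tilde p)_i.
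\end{aligned}\tag{9}
$$

The pilots will be compared with the solution $v(\cdot\,;c)$ of

$$\dot v_i=-\beta_i(t)v_i+c_i\psi\big((\mathcal Hv)_i\big),\qquad v_i(t_*)=0\ \ (i\in\mathcal V),\qquad v_0\equiv1. \tag{10}$$

Here $t_*\ge0$, the $\beta_i$ are measurable with values in $[0,\gamma]$, and $\psi(x)=x^2/(1+x^2)$. On $\mathbb R$, the function $\psi$ is $1$-Lipschitz and increasing in $|x|$, and $\psi(x)\ge x^2/2$ for $|x|\le1$. If $c\ge0$, then $v_i\ge0$ and $e^{\gamma t}v_i(t)$ is nondecreasing.

A *journey* to $i$ in an interval consists of distinct nodes $0=i_0,\dots,i_L=i$ and times $s_0<\dots<s_L$ in that interval, such that $a_{i_\nu i_{\nu-1}}$ is not almost everywhere zero on $[s_{\nu-1},s_\nu]$ for each $\nu$. For $\mu\in(0,1]$, it is a *$\mu$-journey* if every set

$$I_\nu=\{s\in[s_{\nu-1},s_\nu]:|\alpha_{i_\nu i_{\nu-1}}(s)|\ge\mu\}$$

has measure at least $\mu$. Every journey is a $\mu$-journey for some $\mu$.

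Three lemmas precede the main theorem. The first finds one gain vector that avoids cancellation at a given time. The other two pass to almost all gains and all large times.

**Lemma 1.** Let $\bar d\ge1$ bound every sum $\sum_j|\alpha_{lj}|$ on $[t_*,t]$, and put $\Lambda=\int_{t_*}^t\max_l(\gamma-\beta_l)\,ds$. Suppose there is a $\mu$-journey to $i$ in $[t-\tau,t]\subseteq[t_*,t]$. For $\eta\in(0,1]$, let $\zeta=\eta\mu^3e^{-\gamma\tau}/(64\bar d)$. Then

$$v_i(t;c)\ge\zeta^{2^M}$$

holds in each of the following cases:

(a) for some $c\in\{0,\eta\}^M$, if $\eta\le\mu e^{-\Lambda}/\big(24\bar d^{\,2}(1+t)\big)$;

(b) for every $c\in[\eta,\infty)^M$, if all weights are nonnegative.

*Proof.* Put $\omega_\nu=\zeta^{2^\nu-1}$, so that $\omega_0=1$ and $\omega_\nu=\zeta\omega_{\nu-1}^2$. We prove by induction that $v_{i_\nu}\ge\omega_\nu$ on $[s_\nu,t]$. This holds for $\nu=0$, and $\nu=L\le M$ gives the lemma.

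In step $\nu$, write $j=i_{\nu-1}$, $l=i_\nu$ and $\omega=\omega_{\nu-1}$. By variation of constants, the step is complete if $c_l\ge\eta$ and

$$\int_{I_\nu}\psi\big((\mathcal Hv)_l\big)\,ds\ge\frac{\mu^3\omega^2}{64}. \tag{11}$$

(a) Start with all gains equal to $\eta$. In step $\nu\ge2$ we may replace $c_j$ by zero. Since the nodes of the journey are distinct, $c_l=\eta$ in every step.

For $\nu=1$, all follower pilots are at most $\eta t\le\mu/(4\bar d)$. Hence $|(\mathcal Hv)_l|\ge|\alpha_{l0}|-\mu/2\ge\mu/2$ on $I_1$, which gives (11).

For $\nu\ge2$, let $v$ correspond to the current gains, and let $v'$ correspond to the same gains with $c_j=0$. Then $v'_j\equiv0$. Set

$$\phi(s)=e^{\gamma s}\max_{b\ne j}|v_b(s)-v_b'(s)|,\qquad \chi(s)=e^{\gamma s}v_j(s).$$

For every follower $b$ we have $e^{\gamma s}|(\mathcal H(v-v'))_b|\le2\bar d(\phi+\chi)$. Subtract the two copies of (10) and use that $\chi$ is nondecreasing. This gives

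$$\phi(s)\le\int_{t_*}^s\Big(\max_b(\gamma-\beta_b)+2\eta\bar d\Big)\phi\,ds'+2\eta\bar d\,t\,\chi(s).$$

Gronwall's inequality and the bound on $\eta$ yield

$$\phi(s)\le2\eta\bar d\,t\,e^{\Lambda+2\eta\bar dt}\chi(s)\le\frac{\mu}{4\bar d}\,\chi(s).$$

Thus switching off node $j$ changes every other pilot by at most $\mu v_j/(4\bar d)$. On $I_\nu$ it follows that

$$|(\mathcal Hv)_l-(\mathcal Hv')_l|\ge|\alpha_{lj}|v_j-2\bar d\cdot\frac{\mu v_j}{4\bar d}\ge\frac{\mu\omega}{2}.$$

At each point of $I_\nu$, one of the two signals therefore has modulus at least $\mu\omega/4$. Hence

$$\psi\big((\mathcal Hv)_l\big)+\psi\big((\mathcal Hv')_l\big)\ge\mu^2\omega^2/32\quad\text{on }I_\nu.$$

So (11) holds for $v$ or for $v'$, and we keep the corresponding gains.

(b) With nonnegative weights, $-(\mathcal Hv)_l\ge\mu\omega-\bar d\,v_l$ on $I_\nu$. If $v_l\ge\mu\omega/(2\bar d)$ at some point of $I_\nu$, then $v_l\ge e^{-\gamma\tau}\mu\omega/(2\bar d)\ge\omega_\nu$ on $[s_\nu,t]$. Otherwise $|(\mathcal Hv)_l|\ge\mu\omega/2$ throughout $I_\nu$, and (11) holds. ∎

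The next lemma is a classical estimate of Jensen–Cartan type [18]. We prove the form that is needed.

**Lemma 2.** Let $F$ be holomorphic on $\{\kappa\in\mathbb C^M:\max_l|\kappa_l|<4\}$, with $|F|\le1$. For every $\kappa^*\in[0,1]^M$,

$$\int_{[0,1]^M}\log\frac1{|F(\kappa)|}\,d\kappa\le21^M\log\frac1{|F(\kappa^*)|}.$$

*Proof.* By Tonelli's theorem we can treat one coordinate at a time, so let $M=1$. We may assume $F(\kappa^*)\ne0$. Write $F=F_0\prod_a b_a$, where $a$ runs over the zeros of $F$ in $|a|\le2$, with multiplicity, and

$$b_a(\kappa)=\frac{4(\kappa-a)}{16-\bar a\kappa}.$$

Since $|b_a|=1$ on $|\kappa|=4$, the maximum principle gives $|F_0|\le1$. The function $\log(1/|F_0|)$ is thus nonnegative and harmonic in $|\kappa|<2$. By Harnack's inequality, its values on $[0,1]$ are at most $9$ times its value at $\kappa^*$.

On $[0,1]$ we have $\frac29|\kappa-a|\le|b_a(\kappa)|\le\frac67$. Also $\int_0^1\log(1/|\kappa-a|)\,d\kappa\le1+\log2$. Therefore

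$$\int_0^1\log\frac1{|b_a|}\,d\kappa\le1+\log9\le21\log\frac76\le21\log\frac1{|b_a(\kappa^*)|}.$$

Adding the bounds for all factors proves the claim. ∎

**Lemma 3.** Suppose Assumptions 1 and 2 hold. Choose $t_*$ so that (4) holds for all $i$ and all $t\ge t_*$, and take $\beta_i\equiv\gamma$ in (10). For almost every $c\in(0,\rho/8]^M$,

$$\lim_{t\to\infty}\frac1t\log v_i(t;c)=0\qquad(i\in\mathcal V). \tag{12}$$

If the weights are nonnegative, (12) holds for every such $c$.

*Proof.* Here $\bar d=1$, $\Lambda=0$ and $0\le v_i\le1/16$.

*Step 1: journeys.* For large $t$, put $\tau=Mt^\theta$ and $\mu=e^{-3t^\theta}$. Split $[t-\tau,t]$ into $M$ windows of length $t^\theta$, and process them in order. Initially only the leader is marked as reached.

Let $U$ be the set of unreached followers at the start of a window $J$. For large $t$ we have $h_l\le e^{t^\theta}$ on $J$. By (3), some $l\in U$ and $j\notin U$ therefore satisfy

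$$\int_J|\alpha_{lj}|\,ds\ge M^{-2}e^{-2t^\theta}.$$

Since $|\alpha_{lj}|\le1$, the part of $J$ where $|\alpha_{lj}|\ge\mu$ has measure at least $M^{-2}e^{-2t^\theta}-\mu t^\theta\ge\mu$. Mark $l$ as reached. After $M$ windows, tracing these links backward gives a $\mu$-journey to every follower in $[t-\tau,t]$.

For nonnegative weights, Lemma 1(b) now gives $\log(1/v_i(t;c))=O(t^\theta)$, which proves (12).

For signed weights, apply Lemma 1(a) with $\eta=\mu/(24(1+t))$. For large $t$, it gives $c^*\in[0,\rho/8]^M$, depending on $i$ and $t$, such that

$$\log\big(1/v_i(t;c^*)\big)\le Ct^\theta, \tag{13}$$

where $C$ does not depend on $t$.

*Step 2: complex gains.* On the strip $|\operatorname{Im}x|\le1/2$ we have $|1+x^2|\ge\operatorname{Re}(1+x^2)\ge|x|^2$. So $\psi$ is holomorphic there, with $|\psi|\le1$, and its derivative is bounded.

For complex gains with $|c_l|<\rho/2$, start from zero follower pilots and iterate the map

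$$v_l\ \mapsto\ c_l\int_{t_*}^{s}e^{-\gamma(s-s')}\psi\big((\mathcal Hv)_l(s')\big)\,ds'.$$

If all follower components have modulus at most $1/4$, then each $(\mathcal Hv)_l$ lies in the strip. The next iterate then has modulus at most $(\rho/2)/\gamma\le1/4$. The iterates are holomorphic in $c$, and the usual Picard estimate makes them converge uniformly in $c$ on $[t_*,t]$. Hence $F(\kappa)=v_i(t;\rho\kappa/8)$ satisfies the hypotheses of Lemma 2.

*Step 3: almost all gains.* By Lemma 2 and (13), the mean of $\log(1/v_i(t;c))$ over the gain cube is at most $21^MCt^\theta$. Let $T_\nu=\nu^{2/(1-\theta)}$. The nonnegative functions

$$c\mapsto T_\nu^{-1}\log\big(1/v_i(T_\nu;c)\big)$$

have means $O(\nu^{-2})$. Their sum over large $\nu$ is therefore finite for almost every $c$, so they tend to zero for almost every $c$.

Finally, $v_i(t)\ge e^{-\gamma(t-T_\nu)}v_i(T_\nu)$ on $[T_\nu,T_{\nu+1}]$, and $T_{\nu+1}/T_\nu\to1$. This gives (12). ∎

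We can now state the main result.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $S_0$ and $\rho>0$ be arbitrary. There is a null set $\mathcal N\subset(0,\rho/8]^M$, depending only on the weights, $\rho$, the scales $h_i$ and $\|S_0\|$, with the following property.

For all gains $c\in(0,\rho/8]^M\setminus\mathcal N$, all $\xi_0(0)$ and $\Delta_i(0)$, and all observer initial states with $w_i(0)>0$, the observer (5)–(6) has a unique global solution, and

$$\|\hat S_i-S_0\|+\|\hat\xi_i-\xi_0\|+\|\hat\Delta_i-\Delta_i\|=O(e^{-\rho t})\qquad(i\in\mathcal V). \tag{14}$$

The signals $w_i,Z_i,g_i,\gamma_i$ are bounded, and so are $z_i,p_i$ when $\xi_0,\Delta_i$ are bounded. If the weights are nonnegative, $\mathcal N$ is empty.

*Proof.* Let $t_*$ and $v$ be as in Lemma 3, and let $\mathcal N$ be the set of gains for which (12) fails.

We repeatedly use the following comparison. Suppose absolutely continuous functions $\phi_i$ satisfy $\dot\phi_i\le-a\phi_i+b\max_l\phi_l+\varphi(t)$ almost everywhere. Then $\phi=\max_i\phi_i$ satisfies $\dot\phi\le-(a-b)\phi+\varphi(t)$ almost everywhere.

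**Part 1: existence.** The right-hand side of (5) is locally Lipschitz in the state where all $w_i>0$. Since $\dot w_i=-\gamma_iw_i+c_i\psi(e_i)$,

$$w_i(0)\,e^{-\int_0^t(2\rho+h_i)ds}\le w_i(t)\le\max\{w_i(0),1/16\}.$$

Also $|g_i|\le\rho/16$. On bounded time intervals, $Z$ therefore solves a linear system with bounded coefficients. This bounds $\hat S_i$, and the same argument then bounds $z$ and $p$. The solution is unique and global.

**Part 2: the pilots.** For $t\ge t_*$ we have $\sum_j|\alpha_{ij}|\le1$, and hence

$$\|g_i(\mathcal H\tilde Z)_i\|\le\frac\rho8\max_l\|\tilde Z_l\|. \tag{15}$$

The same bound holds for the other residuals. Since $\gamma_i\ge2\rho$, (9) gives $\tilde Z_i=O(e^{-15\rho t/8})$.

For $t\ge t_*$ we also have $h_i\ge\|S_0\|$. Thus $|\gamma_i-\gamma|\le\|\hat S_i-S_0\|$, which means $|\gamma_i-\gamma|w_i\le\|\tilde Z_i\|$. Subtracting (10) from the pilot equation gives

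$$\frac d{dt}|w_i-v_i|\le-\gamma|w_i-v_i|+\frac\rho4\max_l|w_l-v_l|+\|\tilde Z_i\|.$$

Hence $w_i-v_i=O(e^{-7\rho t/4})$. Together with (12), this yields

$$1/w_i=O(e^{\rho t/4}). \tag{16}$$

In particular, $\hat S_i-S_0=\tilde Z_i/w_i=O(e^{-\rho t})$.

**Part 3: state and displacement.** For large $t$, we have $\|\hat S_i-S_0\|\le\rho/8$. Then

$$\gamma_i\ge\gamma-\rho/8,\qquad \gamma_i-\|\hat S_i\|\ge7\rho/4.$$

The first equation of (9) now gives the sharper bound $\tilde Z_i=O(e^{-(\gamma-\rho/4)t})$. Since $\xi_0=O(e^{\|S_0\|t})$,

$$w_i(\hat S_i-S_0)\xi_0=\tilde Z_i\xi_0=O(e^{-7\rho t/4}).$$

The second equation of (9) and (15) then give $\tilde z_i=O(e^{-13\rho t/8})$.

The family $e^{-Nt}\tilde p_i$ satisfies the same equation as $\tilde Z_i$. As $N^r=0$, it follows that $\tilde p_i=O(t^{r-1}e^{-15\rho t/8})$.

Dividing the residuals by $w_i$ and using (16) proves (14). The boundedness statements follow from (14) and Part 1. ∎

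**Remark 2.** Suppose each follower draws $c_i$ once, independently and uniformly. Then (14) holds with probability one for any fault pattern that satisfies Assumptions 1 and 2 and is fixed without knowledge of the draw. The constant in (14) depends on the faults, the gains and the initial state. The pilots may become small, and no robustness to additive noise is claimed.

If the observer can be started at zero, Assumption 2 is unnecessary. Let $t_i^{\rm a}\in[0,\infty]$ be the infimum of the times $t$ for which there is a journey to $i$ in $[0,t]$.

**Theorem 2.** Suppose Assumption 1 holds, and start (5)–(6) from the zero state. For almost every $c\in(0,\rho/8]^M$, and for every such $c$ if the weights are nonnegative,

$$(\hat S_i,\hat\xi_i,\hat\Delta_i)(t)=(S_0,\xi_0(t),\Delta_i(t))\qquad\text{for all }i\in\mathcal V,\ t>t_i^{\rm a}.$$

Conversely, for any admissible observer, the estimates of follower $i$ on $[0,t_i^{\rm a})$ do not depend on the leader.

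*Proof.* Along any solution, $w_i\ge0$, and the first equation of (9) is linear with locally bounded coefficients. So $\tilde Z\equiv0$. It follows that $\hat S_i\in\{0,S_0\}$ and $w_i(\hat S_i-S_0)=0$, and then $\tilde z\equiv\tilde p\equiv0$.

Thus $w$ equals the solution $v$ of (10) with $t_*=0$ and $\beta_i=2\rho+\min\{\|S_0\|,h_i\}$. Conversely, $v_i\cdot(1,S_0,\xi_0,\Delta_i)$ solves (5). The solution therefore exists and is unique, and the estimates are exact whenever $v_i>0$.

Fix $t>t_i^{\rm a}$. For nonnegative weights, Lemma 1(b) gives $v_i(t;c)>0$. In general, $c\mapsto v_i(t;c)$ is real analytic on $\mathbb R^M$. Indeed, for complex gains close to a real one, the Picard iterates started at the real solution keep $\mathcal Hv$ in the strip used in Lemma 3. By Lemma 1(a), this analytic function is not identically zero, so its zero set is null.

Take the union of these null sets over all $i$ with $t_i^{\rm a}<\infty$ and all $t=t_i^{\rm a}+1/\nu$, $\nu\ge1$. A positive pilot stays positive, which proves the first claim.

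For the converse, put $t_0^{\rm a}=0$. If $t_j^{\rm a}<t_l^{\rm a}$, then $a_{lj}=0$ almost everywhere on $(t_j^{\rm a},t_l^{\rm a})$. Otherwise a journey to $j$ could be extended to reach $l$ before $t_l^{\rm a}$. So between consecutive arrival times, the followers not yet reached receive nothing from outside their set. Induction over these finitely many intervals, using uniqueness of solutions, shows that their signals do not depend on the leader. ∎

Under the hypotheses of [1], every $t_i^{\rm a}$ is zero. The estimates are then exact at every positive time.

### B. Estimation under Worst-case Faults

An attacker who knows the gains can choose weights for which those gains are exceptional. The next theorem determines the order of the communication needed to prevent this. A network has *in-degree at most $D$* if each follower has at most $D$ nonzero incoming weights at each time.

**Theorem 3.**

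(a) Suppose an admissible observer with messages in $\mathbb R^m$ achieves $\hat\xi_i-\xi_0\to0$ for all constant leaders, on all networks of in-degree at most $D$ that satisfy Assumptions 1 and 2. Then $m\ge D$.

(b) Suppose the nodes have distinct real labels. There is an observer with messages of dimension $(D+1)m_0$ for which Theorem 1 holds with $\mathcal N=\emptyset$ on all such networks.

*Proof.* (a) Suppose $m<D$, and take $M=m+2$. Followers $1,\dots,m+1$ hear only the leader, with weight $1$. Follower $M$ hears only these followers. Let $\mathsf m^\circ(t)$ and $\hat\xi^\circ(t)$ be its own message and its estimate when its received signal is identically zero.

Fix $S_0=N$ and a constant leader state in $\ker N$. The messages $\mathsf m_{Mj}(t)$ do not depend on the weights entering node $M$. The $m\times(m+1)$ matrix with columns $\mathsf m^\circ(t)-\mathsf m_{Mj}(t)$ has a nonzero kernel. Choose $(a_{Mj}(t))_j$ in this kernel, with $\sum_j|a_{Mj}(t)|=1$. The choice can be made measurable by projecting the standard basis onto the kernel and normalizing the first nonzero image.

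Then $d_i\equiv1$ and $\Gamma_U\ge1$ at every instant, so both assumptions hold. Yet follower $M$ receives zero and outputs $\hat\xi^\circ$. This construction works for each of two distinct constant leaders, and $\hat\xi^\circ$ cannot converge to both.

(b) Let $\ell_j$ be the label of node $j$, and let $\sigma_j\in\mathbb R^{D+1}$ be the unit vector along $(1,\ell_j,\dots,\ell_j^D)$. Replace each message $\mathsf m_{ij}$, including $\mathsf m_{ii}$, by $\sigma_j\otimes\mathsf m_{ij}$. The received pilot becomes the vector

$$e_i=\sum_j\alpha_{ij}(\sigma_iw_i-\sigma_jw_j).$$

Put $g_i=c_ie_i/(1+\|e_i\|^2)$. In (5), replace each product of $g_i$ and a received signal by the sum of the corresponding products over the $D+1$ copies.

The coupling term in the first equation of (9) becomes

$$\sum_j\alpha_{ij}\big((g_i^\top\sigma_i)\tilde Z_i-(g_i^\top\sigma_j)\tilde Z_j\big),$$

and likewise for the other residuals. It still satisfies (15). The pilot forcing $c_i\psi(\|e_i\|)$ keeps the Lipschitz bound used in Part 2. Thus the proof of Theorem 1 applies once (12) is established for the modified system (10).

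Any $D+1$ or fewer of the vectors $\sigma_j$ are linearly independent, by the Vandermonde determinant. The signal $e_l$ is a combination of at most $D+1$ of them, and for $j\ne l$ the coefficient of $\sigma_j$ is $-\alpha_{lj}v_j$. Hence there is $\kappa_0\in(0,1]$ such that

$$\|e_l\|\ge\kappa_0|\alpha_{lj}|v_j\quad\text{for all }l,j.$$

The induction of Lemma 1 then works for every gain vector, with

$$\zeta=\tfrac12\min\{1,c_1,\dots,c_M\}\,\kappa_0^2\mu^3e^{-\gamma\tau}.$$

The journeys from Step 1 of Lemma 3 give $\log(1/v_i)=O(t^\theta)$, which proves (12). ∎

### C. Stability of Control

**Theorem 4.** Suppose Assumption 3 holds and the three estimation errors tend to zero, as in Theorem 1. There are $R,\delta_0,C>0$, independent of the network, such that every $\delta\le\delta_0$ has an index $k_0$ with the following property.

If $\|\tilde x_i(t_k)\|_P\le R$ for some $k\ge k_0$, then (8) is feasible at $t_k$ and at all later sampling instants. Whichever feasible solutions are applied,

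$$\limsup_{t\to\infty}\|\tilde x_i(t)\|\le C\delta^2.$$

If the estimates are exact for $t>0$, one can take $k_0=1$. In general, no input that is constant on the sampling intervals achieves a higher order.

*Proof.* By Assumption 3 and uniform continuity, there is $R>0$ such that $\bar u\in\Omega_i$ whenever $\bar x-x_i^*$, $x^{\rm r}-x_i^*$ and $\dot x^{\rm r}-\dot x_i^*$ all have $P$-norm at most $3R$. Take $\delta_0\le T$ so small that every trajectory starting within $3R$ of the reference, with input in $\Omega_i$, stays in a fixed compact set for time $\delta_0$.

Let $\varepsilon_k$ be the sum of the norms of the three estimation errors at $t_k$ and of

$$\sup_{[t_k,t_k+2T]}\big(\|x^{\rm r}-x_i^*\|_P+\|\dot x^{\rm r}-\dot x_i^*\|_P\big).$$

Since $\xi_0$ and $\Delta_i$ are bounded, $\varepsilon_k\to0$. Choose $k_0$ such that $\varepsilon_k\le(1-e^{-\lambda\delta})R/4$ for $k\ge k_0$. Exact estimates give $\varepsilon_k=0$ for $k\ge1$.

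*One sampling interval.* Let $k\ge k_0$ and $\|x_i(t_k)-x^{\rm r}(t_k)\|_P\le2R$. Then $\bar u\in\Omega_i$, so $u^a=\bar u(t_k+\delta/2)$. The first two derivatives of $\bar x$ and $\bar u$ are bounded independently of $k$ and $\delta$.

Let $y$ be the response to $u^a$ minus $\bar x$. Then $y(t_k)=0$ and

$$\dot y=O(\|y\|)+BG_i(\bar x)(u^a-\bar u).$$

The last term is $O(\delta)$, so $y=O(\delta^2)$ by Gronwall's inequality. That term also vanishes at the midpoint and has a bounded second derivative, so its integral over the interval is $O(\delta^3)$. Thus $y(t_{k+1})=O(\delta^3)$, and (7) gives

$$\|x^a-x^{\rm r}(t_{k+1})\|_P\le e^{-\lambda\delta}\|x_i(t_k)-x^{\rm r}(t_k)\|_P+C_1\delta^3. \tag{17}$$

*Feasibility.* Reduce $\delta_0$ so that $C_1\delta^3\le(1-e^{-\lambda\delta})R/2$. The right side of (17) is then at most $2R$. The midpoint construction can therefore be repeated along the horizon with the same $x^{\rm r}$. This gives a feasible solution of (8).

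*Convergence.* For any feasible solution, (8) and (17) imply

$$\|\tilde x_i(t_{k+1})\|_P\le e^{-\lambda\delta}\|\tilde x_i(t_k)\|_P+C_1\delta^3+2\varepsilon_k.$$

The bound $\|\tilde x_i(t_k)\|_P\le R$ is thus preserved, and with it feasibility. Moreover,

$$\limsup_{k\to\infty}\|\tilde x_i(t_k)\|_P\le\frac{C_1\delta^3}{1-e^{-\lambda\delta}}=O(\delta^2).$$

Within each sampling interval, $\tilde x_i$ has a uniformly bounded second derivative. It therefore differs from its linear interpolant by $O(\delta^2)$, which proves the upper bound.

*Optimality.* Take a double integrator with $\Omega_i=[-2,2]$ and $x_i^*=(-\cos t,\sin t)$. Its velocity is affine on each sampling interval. Take the second difference of the velocity error at $t_k$, $t_k+\delta/2$ and $t_{k+1}$. It shows that the error at one of these times has modulus at least

$$\tfrac12\big(1-\cos(\delta/2)\big)\,|\sin(t_k+\delta/2)|.$$

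For $\delta\le1$, this is at least $\delta^2/36$ for infinitely many $k$. ∎

**Remark 3.** Assumption 3 and the restriction to a neighborhood are what guarantee feasibility here. Lemma 2 of [1] claims feasibility without such conditions, but that claim fails for bounded inputs. For $\dot x=u$ with $|u|\le1$ and a zero reference, its constraint $xu\le-cx^2$ has no solution when $|x|>1/c$.

## V. Illustrative Example

The exceptional set can be computed exactly in a small network. Let $a_{10}=a_{20}=a_{31}=1$ and $a_{32}=-1$, with all other weights zero. Take a constant scale $h_i=h\ge\max\{2,\|S_0\|\}$.

In the observer of [1], the correction signal for $\hat S_3$ is $\hat S_2-\hat S_1$. If followers 1 and 2 start with the correct matrix, follower 3 keeps its initial error forever, whatever the gains.

For the present observer, the pilots $v_1,v_2$ in (10) converge to the unique roots $v_i^*\in(0,1)$ of

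$$\gamma v=c_i\,\psi\big((1-v)/h\big).$$

The root increases strictly with $c_i$. If $c_1\ne c_2$, then $(\mathcal Hv)_3\to(v_2^*-v_1^*)/h\ne0$. So $v_3$ has a positive limit, and (14) holds. If $c_1=c_2$ and followers 1 and 2 start identically, then $e_3\equiv0$ and $\hat S_3$ stays constant. The exceptional set is therefore exactly $\{c:c_1=c_2\}$.

## VI. Conclusions

Sign preservation and smoothness of link faults are not needed for distributed leader estimation over noiseless links. Under joint connectivity in absolute value, one extra scalar and generic local gains give any prescribed exponential rate, for any linear leader. Tolerating every fault pattern deterministically requires a message dimension linear in the in-degree, and distinct labels attain this order. Under strict input admissibility, the estimates support regional formation tracking with the optimal second-order sampling error. Additive noise, and faults that act differently on the components of one message, are not covered.
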